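# The Price of Designing a Multi-Stage Classifier One Stage at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage classifier consults its sensors in order and pays for the next one only when it declines to label an example. Trapeznikov, Saligrama and Castañón train such a system through a sequence of weighted binary classification problems, with no guarantee of global optimality. We determine what any method of this kind can guarantee against the best system in the hypothesis class. For an arbitrary architecture and loss, we give a minimax formula for the optimal worst-case excess risk. A boosting algorithm attains it to within $\epsilon$ using $O(\epsilon^{-2})$ weighted classification calls. No learner that handles the component classes separately can do better by a constant, whatever its subroutines compute, unless it extracts a number of bits linear in the size of the classes. For $K$-stage reject classifiers, the optimal approximation factor is exactly $2^{K-1}$ in the worst case over sensor costs, and we determine it within a factor of four for every cost vector. For detection cascades the worst-case factor is exactly $K$. Global optimality is restored if several stages can be optimized jointly: at fixed accuracy, $\Theta(\sqrt K)$ stages at a time are necessary and sufficient.

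## 1 Introduction

A screening system usually starts with a cheap test and reserves expensive tests for the cases that remain unclear. Trapeznikov et al. (2012) turned the design of such systems into a learning problem. They represent each stage by two binary classifiers and pass an example on when the two disagree. If all classifiers but one are held fixed, the remaining one solves a weighted binary classification problem. Their algorithm cycles through these problems, and they prove local convergence.

Can binary classification, used in some better way, produce a globally good system? Three features of the problem shape the answer.

**(A)** *Restricted Classes:* The rules come from fixed classes and the distribution is arbitrary. The best late-stage rule may be accurate only on the examples that the best early rules pass on. Backward induction can therefore miss it.

**(B)** *One Class at a Time:* We can optimize over each class separately. A search over all combinations of rules is what the method is meant to avoid.

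**(C)** *Partial Information:* A stage must act before later measurements exist. A relaxed solution must be turned into decisions in the same order.

A small example shows the difficulty. Three points $\omega_1,\omega_2,\omega_3$ have probabilities $\frac12,\frac13,\frac16$ and labels $-,-,+$. The first sensor reveals only whether the point is $\omega_1$. The second costs $\delta>0$, and its class contains the constant $-1$ and a rule $g$ with values $+,-,+$. Start by rejecting everything and minimize the risk exactly, one stage at a time. The second stage chooses the constant, and the first stage then labels everything negative. The risk is $1/6$, and no change to a single stage lowers it. Yet stopping on $\omega_1$ and applying $g$ elsewhere has risk $\delta/2$.

Our results apply to every learner with feature (B). We call such learners *modular*.

1. **An optimal reduction for every architecture** (Theorems 1–3). A number $\Gamma$, computed from the loss functions alone, is the best worst-case excess risk of an efficient modular learner. Weighted classification attains it, and no other single-class subroutine is more powerful.
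2. **The exact price of modularity** (Theorems 4 and 5). The worst-case approximation factor is $2^{K-1}$ for the architecture of Trapeznikov et al. and $K$ for detection cascades. It is unbounded, already for two stages, if a stage is split into a router and a classifier.
3. **The amount of joint optimization that removes the price** (Theorem 6). At fixed accuracy it is $\Theta(\sqrt K)$ stages.

The lower bounds are unconditional and allow the learner to output a system of any form. They are worst-case over the classes, so they do not exclude better algorithms for a particular class.

### 1.1 Related Work

**Multi-Stage Systems:** Wang et al. (2014) minimize a convex upper bound on the system risk by linear programming. Wang et al. (2015) reduce the design problem to cost-sensitive learning by backward induction, which reaches the optimal system when the learners are rich enough. Liu et al. (2026) give Bayes-consistent losses for joint training, and Laha et al. (2025) study consistency in the related problem of treatment regimes. Consistency compares a learner with the unrestricted optimum, so it does not address (A). Liu et al. also obtain a constant exponential in the number of stages. Theirs is the calibration constant of one surrogate, whereas ours limits all modular algorithms.

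**Reductions to Classification:** Kalai et al. (2012) reduce reliable learning with a single reject stage to agnostic learning. Bagnell et al. (2003) reduce policy search to classification, with a bound that depends on knowing roughly where the comparison policy goes. Collina et al. (2025) let parties with separate classes compete with a joint class under a weak learning condition. In multi-group learning, Okoroafor (2026) observes that an oracle over pairs cannot in general be built from separate oracles. We know of no earlier characterization of the guarantees that separate oracles can deliver.

**Relaxations and Lower Bounds:** Turning the gap of a relaxation into a lower bound for all algorithms follows the pattern of Raghavendra (2008). Distributions with matching marginals play this role for sketching (Chou et al., 2021), and a similar duality governs statistical query learning (Dachman-Soled et al., 2015). Our information argument descends from Bar-Yossef et al. (2004). Dagan and Shamir (2018) prove related bounds when the examples, rather than the classes, are split among parties. Our algorithm is a form of dual decomposition (Komodakis et al., 2007).

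**Decision Lists and Polynomials:** A cascade (Viola and Jones, 2001) is a decision list over its stages. Representing a list by geometric weights is classical, and Klivans and Servedio (2006) study higher-degree representations. Random thresholds and polynomial approximation are used in agnostic learning by Kalai et al. (2008). Our rounding rules must also respect (C) and control the acquisition cost.

## 2 Problem Statement

Let $(\mathbf x,y)\sim\mathcal D$, where $\mathbf x=(x_1,\dots,x_K)$ and $y\in\{\pm1\}$. Stage $k$ sees $\mathbf x^k=(x_1,\dots,x_k)$ and casts a vote $s_k\in\{-1,0,+1\}$. A vote of $0$ is a rejection, and $s_K\ne0$. Rejecting at stage $k$ costs $\delta_k\ge0$, so reaching stage $k$ costs $\Delta_k=\delta_1+\dots+\delta_{k-1}$. With $\tau=\min\{k:s_k\neq0\}$, the system risk is

$$R(s,y)=\mathrm{err}(s,y)+\mathrm{cost}(s),\qquad \mathrm{err}(s,y)=\mathbb 1[s_\tau\ne y],\qquad \mathrm{cost}(s)=\Delta_\tau .$$

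In the *multi-stage reject classifier* of Trapeznikov et al., $s_k=(f_p^k+f_n^k)/2$ for $k<K$ and $s_K=f^K$. These $2K-1$ classifiers take values $\pm1$.

### 2.1 Architectures and Modular Learners

An *architecture* has $m$ components. Component $j$ belongs to a stage $\kappa(j)$. It has a class $\mathcal F_j$ of functions of $\mathbf x^{\kappa(j)}$, with values in a finite set $\mathcal Z_j$ of size at least two. Write $\mathcal Z=\prod_j\mathcal Z_j$ and $D=\sum_j|\mathcal Z_j|$. Through Section 5, the label set may be any finite set. We make the usual measurability assumptions on infinite classes.

The learned system takes an action $a_k$ from a finite set at each stage, possibly at random, before seeing $x_{k+1}$. It incurs a loss $L(a,y)\in[0,\bar L]$. It is compared with

$$\mathrm{OPT}_B=\inf_{h\in\mathcal F_1\times\dots\times\mathcal F_m}\mathbf E\,B(h(\mathbf x),y),$$

where $B(z,y)\in[0,\bar B]$ is a *benchmark loss* and $\bar L,\bar B>0$. For instance, $L=R$ and $B=\alpha R$ ask for an $\alpha$-approximation of the best system.

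A *modular learner* consists of a coordinator and $m$ modules, all with unlimited computation.

- Module $j$ knows $\mathcal F_j$ and no other class. The coordinator receives $n$ independent labeled examples.
- The coordinator adaptively sends queries of any length. A module answers a query with one bit, computed in any way from its class, its queries so far and random coins.
- On a test example the coordinator may keep querying, but it must fix $a_k$ before it receives $x_{k+1}$.

Let $Q$ bound the number of answers used in training and on one test example. Evaluating a fitted classifier at one point takes $O(1)$ answers, and the fitting itself is free. The model therefore covers alternating minimization, boosting and backward induction, with proper or improper subroutines.

### 2.2 Envelopes and Causal Rounding

A *profile* $\mu=(\mu_1,\dots,\mu_m)\in\mathbb R^D$ lists a distribution $\mu_j$ on each $\mathcal Z_j$. Let $\chi(z)$ be the profile of point masses at $z\in\mathcal Z$. A *coupling* of $\mu$ is a random $z\in\mathcal Z$ with $z_j\sim\mu_j$ for every $j$. The *envelope* of $B$ is

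$$\check B(\mu,y)=\min\{\mathbf E\,B(z,y): z\text{ is a coupling of }\mu\}.$$

**Lemma 1.** *The function $\check B(\cdot,y)$ is convex and $\check B(\chi(z),y)=B(z,y)$. It is Lipschitz in the Euclidean norm with constant $\Lambda=\bar B\sqrt D/2$.*

*Proof.* A mixture of couplings is a coupling of the mixed profile, and $\chi(z)$ has only one coupling. Given a coupling of $\mu$, resample each coordinate using a maximal coupling of $\mu_j$ and $\mu_j'$. The result is a coupling of $\mu'$. It differs from the original with probability at most $\frac12\|\mu-\mu'\|_1\le\frac12\sqrt D\|\mu-\mu'\|_2$. ∎

A *causal rounding* $\rho$ maps each profile to a distribution on action sequences, so that the law of $(a_1,\dots,a_k)$ depends only on the $\mu_j$ with $\kappa(j)\le k$. It can be run one stage at a time, by drawing $a_k$ conditionally on the earlier actions. Write $L(\rho(\mu),y)$ for its expected loss, and define

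$$\Gamma(L,B)=\min_{\rho\text{ causal}}\ \sup_{\mu,y}\ \big[L(\rho(\mu),y)-\check B(\mu,y)\big].\tag{1}$$

The causal roundings form a compact convex set in the product topology, and the supremum is lower semicontinuous in $\rho$. The minimum is therefore attained. Neither the classes nor the distribution appear in (1).

## 3 Algorithm

Each training example keeps a price $\lambda_{ij}(z)$ for each output $z$ of each component $j$. The components minimize the total price of their outputs. Each example independently chooses the outputs it would like to see. The prices then move to reconcile the two.

> **Algorithm 1**
>
> INPUT: a sample $(\mathbf x_i,y_i)_{i=1}^n$, a number of rounds $T$, a causal rounding $\rho$.
>
> INITIALIZE: $\lambda_i=0\in\mathbb R^D$ for all $i$, and $\eta=\Lambda/\sqrt{2mT}$.
>
> For $t=1,\dots,T$:
> 1. For each $j$, find $h_j^t\in\arg\min_{h\in\mathcal F_j}\sum_i\lambda_{ij}(h(\mathbf x_i))$.
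> 2. For each $i$, find $z_i^t\in\arg\min_{z\in\mathcal Z}\{B(z,y_i)-\langle\lambda_i,\chi(z)\rangle\}$.
> 3. Set $g_i^t=\chi(h^t(\mathbf x_i))-\chi(z_i^t)$ and $\lambda_i\leftarrow\lambda_i+\eta g_i^t$.
>
> OUTPUT: the system $\rho(\hat\mu(\mathbf x))$, where $\hat\mu(\mathbf x)=\frac1T\sum_t\chi(h^t(\mathbf x))$.

For a binary component, step 1 is weighted binary classification. Example $i$ has weight $|\lambda_{ij}(+1)-\lambda_{ij}(-1)|$, and its target is the cheaper output. For multi-stage reject classifiers, step 2 is solved by enumerating $\tau$ and $s_\tau$.

**Theorem 1.** *For every $h\in\prod_j\mathcal F_j$,*

$$\frac1n\sum_i\check B(\hat\mu(\mathbf x_i),y_i)\le\frac1n\sum_iB(h(\mathbf x_i),y_i)+\frac{\bar BD}{2\sqrt T}.$$

*Proof.* Let $\lambda_i^t=\eta\sum_{t'<t}g_i^{t'}$ be the prices in round $t$. Compare steps 1 and 2 with the choice $h$, and add the two inequalities. This gives

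$$\sum_i\big[B(z_i^t,y_i)+\langle\lambda_i^t,g_i^t\rangle\big]\le\sum_iB(h(\mathbf x_i),y_i).\tag{2}$$

Put $r_i=\|\frac1T\sum_tg_i^t\|_2$. Since $\|g_i^t\|_2^2\le2m$,

$$\frac1T\sum_t\langle\lambda_i^t,g_i^t\rangle=\frac{\eta}{2T}\Big(T^2r_i^2-\sum_t\|g_i^t\|_2^2\Big)\ge\frac{\eta T}2r_i^2-\eta m\ge\Lambda r_i-\frac{\Lambda^2}{2\eta T}-\eta m .$$

By Lemma 1, $\check B(\hat\mu(\mathbf x_i),y_i)\le\frac1T\sum_tB(z_i^t,y_i)+\Lambda r_i$. Averaging (2) over $t$ now bounds the excess by $\Lambda^2/(2\eta T)+\eta m=\Lambda\sqrt{2m/T}$. Finally, $2m\le D$. ∎

## 4 Generalization Error

Let $d$ bound the VC dimension of each class $\{\mathbb 1[h=z]:h\in\mathcal F_j\}$, $z\in\mathcal Z_j$. For classes of size at most $N$ we may take $d=\log_2N$.

**Theorem 2.** *Suppose $L(\rho(\mu),y)\le\check B(\mu,y)+\gamma$ for all $\mu,y$. Then, for every distribution and all classes, the system produced by Algorithm 1 satisfies*

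$$\mathbf E\,L\le\mathrm{OPT}_B+\gamma+\frac{\bar BD}{2\sqrt T}+O\Big(\bar BD^{3/2}\sqrt{d/n}\Big).$$

*The expectation includes the training sample, and the implied constant is absolute. An optimal rounding gives $\gamma=\Gamma(L,B)$.*

*Proof.* We have $\mathbf E\,L\le\mathbf E\,\check B(\hat\mu(\mathbf x),y)+\gamma$. The function $\hat\mu$ lies in $\mathcal M=\mathrm{conv}\{\chi\circ h:h\in\prod_j\mathcal F_j\}$. In view of Theorem 1, it remains to bound the expected supremum over $\mathcal M$ of the population envelope risk minus the empirical one.

The vector contraction inequality (Maurer, 2016) states that, for $\Lambda$-Lipschitz functions $\psi_i$ and independent random signs $\sigma$,

$$\mathbf E\sup_{f\in\mathcal M}\sum_i\sigma_i\psi_i(f(\mathbf x_i))\le\sqrt2\,\Lambda\,\mathbf E\sup_{f\in\mathcal M}\sum_i\sum_{l=1}^D\sigma_{il}f_l(\mathbf x_i).$$

Apply it after symmetrization, with $\psi_i=\check B(\cdot,y_i)$. Each coordinate $f_l$ ranges over the convex hull of a class of VC dimension at most $d$, which has Rademacher complexity $O(\sqrt{d/n})$. The expected supremum is therefore $O(\Lambda D\sqrt{d/n})$. ∎

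## 5 Optimality Among Modular Learners

The envelope discards all dependence among the components. We now show that a modular learner cannot recover this dependence. The proof hides one well-coordinated tuple of rules among independent ones, in such a way that each class has the same distribution with or without it.

**Theorem 3.** *Let every measurement space be $\mathbb N$. For every $N$, and every modular learner with any sample size $n$ and $Q\ge1$ answers, there are a distribution and classes of size at most $N$ for which*

$$\mathbf E\,L\ge\mathrm{OPT}_B+\Gamma(L,B)-\bar L\sqrt{mQ/N}.$$

*Proof.* **A hard distribution on profiles.** Fix $\gamma<\Gamma(L,B)$. The closed sets $\{\rho:L(\rho(\mu),y)-\check B(\mu,y)\le\gamma\}$, indexed by $(\mu,y)$, have empty intersection. By compactness this already holds for a finite set $W$ of indices. The minimax theorem gives a distribution $\nu$ on $W$ such that

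$$\mathbf E_\nu L(\rho(\mu),y)\ge\mathbf E_\nu\check B(\mu,y)+\gamma\quad\text{for every causal }\rho.\tag{3}$$

Let $W_j$ be the set of distributions $\mu_j$ that occur in $W$.

**Random instances.** For each identifier $\omega\in\{1,\dots,M\}$, draw $(\mu^\omega,y^\omega)\sim\nu$ independently. The distribution $\mathcal D$ picks $\omega$ uniformly and assigns the label $y^\omega$. Measurement $x_k$ lists the $\mu_j^\omega$ with $\kappa(j)=k$, and $x_1$ also contains $\omega$. We encode these finitely many values in $\mathbb N$.

Class $\mathcal F_j$ consists of $N$ tables $h_{j1},\dots,h_{jN}$. A table has an entry in $\mathcal Z_j$ for each pair $(\omega,p)$ with $p\in W_j$. It reads this pair from $\mathbf x^{\kappa(j)}$, and returns a fixed value on inputs outside the encoding. Consider the following laws for the tables.

- Under $P_0$, each entry $h_{jl}(\omega,p)$ is drawn from $p$, independently of everything else.
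- Under $P_l$, for $1\le l\le N$, there is one change. Independently for each $\omega$, the vector $(h_{jl}(\omega,\mu_j^\omega))_{j\le m}$ is drawn from a coupling that attains $\check B(\mu^\omega,y^\omega)$.

Given $\mathcal D$, each single table has the same law under $P_l$ as under $P_0$. The tuple with index $l$ shows that

$$\mathbf E_l\,\mathrm{OPT}_B\le\mathbf E_\nu\check B.\tag{4}$$

**The loss under $P_0$.** With probability at least $1-n/M$, the test identifier does not occur in the training sample. On this event, condition on that identifier, the sample, the tables and all coins. The test pair $(\mu,y)$ still has law $\nu$, and the learner's actions are a causal function of $\mu\in\prod_jW_j$. Extend this function to all profiles by replacing any $\mu_j\notin W_j$ with a fixed element of $W_j$. Then (3) gives

$$\mathbf E_0L\ge\mathbf E_\nu\check B+\gamma-\bar Ln/M.\tag{5}$$

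**Comparing $P_l$ with $P_0$.** Condition on $\mathcal D$, the sample, the labeled test example and all coins. Their joint law is the same under all the measures. The loss is now a function of the answer string $\Pi$, which we pad to length $Q$.

Each query is determined by the earlier answers. Hence the event $\Pi=\pi$ has the form $\bigcap_j\Omega_j(\pi)$, where $\Omega_j(\pi)$ depends only on $\mathcal F_j$. For $P_0(\pi)>0$, put

$$r_j(\pi,h)=\frac{P_0(\Omega_j(\pi)\mid h_{jl}=h)}{P_0(\Omega_j(\pi))}=\frac{P_0(\pi\mid h_{jl}=h)}{P_0(\pi)}.$$

Given the tables with index $l$, the other tables are independent and have the same law under $P_0$ and $P_l$. Thus

$$P_l(\pi)=P_0(\pi)\,\mathbf E_l\prod_jr_j(\pi,h_{jl}).$$

Nonnegative numbers satisfy $1-\prod_jr_j\le\sum_j(1-r_j)_+$. Each summand involves only one table, so it has the same mean under both laws. Therefore

$$\mathrm{TV}(P_0^\Pi,P_l^\Pi)\le\sum_j\sum_\pi P_0(\pi)\,\mathbf E_0\big(1-r_j(\pi,h_{jl})\big)_+\le\sum_j\sqrt{\tfrac12I_0(\Pi;h_{jl})},$$

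where $I_0$ is mutual information under $P_0$. The last step is Pinsker's inequality: the $j$th term is the total variation distance between the law of $(\Pi,h_{jl})$ and the product of its marginals.

The $mN$ tables are independent under $P_0$, so $\sum_{j,l}I_0(\Pi;h_{jl})\le H(\Pi)\le Q\ln2$. By Cauchy–Schwarz,

$$\frac1N\sum_l\mathrm{TV}(P_0^\Pi,P_l^\Pi)\le\sqrt{\frac{mQ\ln2}{2N}}.$$

Remove the conditioning and combine this with (4) and (5):

$$\frac1N\sum_l\mathbf E_l[L-\mathrm{OPT}_B]\ge\gamma-\frac{\bar Ln}M-\bar L\sqrt{\frac{mQ\ln2}{2N}}.$$

Some instance has at least this excess. Since $\frac12\ln2<1$, taking $\gamma$ close to $\Gamma(L,B)$ and $M$ large completes the proof. ∎

Theorems 2 and 3 give a dichotomy for any fixed architecture and losses.

- If $\Gamma\le0$, the guarantee $\mathbf E\,L\le\mathrm{OPT}_B+\epsilon$ takes $O(\epsilon^{-2})$ weighted classification calls and $O(\epsilon^{-4}\log N)$ bits.
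- If $\Gamma>0$, the same guarantee with $\epsilon=\Gamma/2$ takes $\Omega(N)$ bits, with any subroutines.

The second bound is nearly tight for $L=B=R$. At fixed accuracy, $O(N\log N)$ bits suffice to send every rule's values on a sample, after which the coordinator can search exhaustively.

*Shared classes.* In Trapeznikov et al., the two classifiers of a stage share one class, and the classes grow with $k$. The lower bound extends to weighted classification oracles for such classes. Give stage $k$ the union of the $\mathcal F_j$ with $\kappa(j)\le k$, which can only lower $\mathrm{OPT}_B$. An oracle call for the union is simulated by calling each part and comparing the results, which multiplies $Q$ by at most $m$.

## 6 The Price of Modularity

Now take $L=R$ and $K\ge2$. Define the *price* of an architecture as

$$\alpha^*=\inf\{\alpha\ge0:\Gamma(R,\alpha R)\le0\}.$$

By the dichotomy, it is the best approximation factor available to an efficient modular learner.

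### 6.1 Multi-Stage Reject Classifiers

**Theorem 4.** *Consider the multi-stage reject classifier with its $2K-1$ binary components, and let $\zeta=\min_{1\le J\le K}(2^{-J}+\Delta_J)$.*

*(i) If $\Delta_K\le\frac12$, then $\Gamma(R,\ 2^{K-1}\mathrm{err}+2\,\mathrm{cost})\le0$.*

*(ii) For every cost vector,*
$$\frac1{2\zeta}\le\alpha^*\le\min\Big\{2^{K-1},\frac2\zeta\Big\}.$$
*In particular, $\alpha^*\to2^{K-1}$ as the costs tend to zero.*

*(iii) $\Gamma(R,R)\ge\frac14-\frac{\delta_1}2$.*

*The lower bounds also hold when each whole stage is a single component.*

Part (iii) rules out global optimality whenever $\delta_1<\frac12$, that is, whenever a second measurement could be worth its cost. For equal costs $0<\delta\le\frac14$, part (ii) gives a price of order $\min\{2^K,1/(\delta\log(1/\delta))\}$. The guarantee in (i) is reached to within $\epsilon$ with $T=O(4^KK^2/\epsilon^2)$ rounds and $n=O(4^KK^3d/\epsilon^2)$ examples.

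The upper bounds come from one explicit rounding.

**Lemma 2.** *Let $J\le K$ and $\Delta_J\le\frac12$. There is a causal rounding $\rho$ such that, for every profile $\mu$, every label $y$, and the votes $s$ of every coupling of $\mu$,*

$$R(\rho(\mu),y)\le\mathbf E\Big[2^{J-1}\mathrm{err}(s,y)+\tfrac12\mathbb 1[\tau>J]+2\Delta_{\min(\tau,J)}\Big].\tag{6}$$

*Proof.* The mean vote $u_k=\mathbf Es_k$ is determined by the stage-$k$ part of the profile. Put $U_0=0$ and $U_k=2U_{k-1}+u_k$, and write $\Delta=\Delta_J$.

**A surrogate loss.** Define

$$\begin{aligned}
b_y&=\max\{0,\,-yU_1,\dots,-yU_{J-1},\,(1-yU_J)/2\},\\
c_{k,y}&=\max\{b_y,\,1-yU_k,\dots,1-yU_{J-1}\}\qquad(1\le k<J),\\
\ell_y&=(1-2\Delta)\,b_y+2\sum_{k<J}\delta_k\,c_{k,y}.
\end{aligned}$$

We first show that $\ell_y$ is at most the right side of (6). Let $e=\mathbf E\,\mathrm{err}(s,y)$, $S_k=P(\tau>k)$ and $\beta=2^{J-1}e+S_J/2$. That right side equals $\beta+2\sum_{k<J}\delta_kS_k$.

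The variable $y\sum_{i\le j}2^{j-i}s_i$ has mean $yU_j$ and is always at least $1-2^j$. If $s$ is correct, the variable is at least $1$ when $\tau\le j$, and equals $0$ when $\tau>j$. Hence

$$yU_j\ge1-S_k-2^je\qquad\text{for }k\le j.$$

For $k\le j<J$ this gives $yU_j\ge1-S_k-\beta\ge-\beta$. For $k=j=J$ it gives $yU_J\ge1-2\beta$. So $b_y\le\beta$ and $c_{k,y}\le\beta+S_k$, which proves the claim.

**Early stages.** Draw one threshold $\theta$ uniformly from $(0,1)$. At stage $k<J$, output $+1$ if $\theta<U_k$, output $-1$ if $1-\theta<-U_k$, and otherwise reject. The probability of passing the first $k$ stages is

$$\hat S_k=\Big(1-\max_{0\le i\le k}U_i-\max_{0\le i\le k}(-U_i)\Big)_+.$$

We will always stop by stage $J$, so the expected cost is $C=\sum_{k<J}\delta_k\hat S_k\le\Delta$. Let $\hat e_y$ be the probability of outputting $-y$ before stage $J$, and define the slack $\sigma_y=\ell_y-\hat e_y-C$.

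We claim that $\sigma_y\ge0$. Let $q=\max_{0\le i<J}(-yU_i)$, attained at an index $i$. Then $\hat e_y\le q\le b_y$. For $1\le k<J$ there are two cases.

- If $i\ge k$, then $c_{k,y}\ge1+q\ge\hat S_k+q$.
- If $i<k$, then $\hat S_k\le(1-yU_k-q)_+$, so $\hat S_k+q\le\max\{q,1-yU_k\}\le c_{k,y}$.

Using these bounds and then $b_y\le c_{k,y}$,

$$\hat e_y+C\le(1-\Delta)q+\sum_{k<J}\delta_k(\hat S_k+q)\le(1-\Delta)b_y+\sum_{k<J}\delta_kc_{k,y}\le\ell_y .$$

**Stage $J$.** The definitions give $b_++b_-\ge1$ and $c_{k,+}+c_{k,-}\ge2$. Thus $\ell_++\ell_-\ge1+2\Delta\ge1+2C$, and

$$\sigma_++\sigma_-\ge1-\hat e_+-\hat e_-=\hat S_{J-1}.$$

Both slacks are known at stage $J$. For each $y\in\{\pm1\}$, output $-y$ with probability $\sigma_y/(\sigma_++\sigma_-)$. If the denominator is zero, this stage is reached with probability zero. The expected loss under label $y$ is at most $\hat e_y+C+\sigma_y=\ell_y$. ∎

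*Proof of Theorem 4.* **Upper bounds.** Part (i) is Lemma 2 with $J=K$.

To prove $\alpha^*\le2^{K-1}$, take the largest $J$ with $\Delta_J\le\frac12$. If $J=K$, use (i). Otherwise $\tau>J$ implies $\mathrm{cost}>\frac12$. For $J=1$, the bracket in (6) is then at most $R$. For $2\le J<K$, it is at most $2^{J-1}\mathrm{err}+3\,\mathrm{cost}\le2^{K-1}R$.

To prove $\alpha^*\le2/\zeta$, note that $\zeta\le\frac12$, and take the largest $J$ with $\Delta_J\le\zeta/2$. Then $2^{-J}\ge\zeta/2$, and $\tau>J$ implies $\mathrm{cost}>\zeta/2$. The bracket is at most $\zeta^{-1}\mathrm{err}+(\zeta^{-1}+2)\,\mathrm{cost}\le2R/\zeta$.

**Lower bounds.** Every rounding satisfies $R(\rho(\mu),+1)+R(\rho(\mu),-1)\ge1$. Suppose one profile has a coupling for each label, and the two expected risks average to at most $r$. Then

$$\Gamma(R,\alpha R)\ge\tfrac12-\alpha r.\tag{7}$$

Fix $J\le K$ and let $\xi$ be uniform on $[0,2^J)$. Given $y$, define, for $k\le J$,

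$$s_k=\begin{cases}-y,&\xi<2^{k-1},\\ y,&2^{k-1}\le\xi<2^k,\\ 0,&\xi\ge2^k.\end{cases}$$

Later stages vote $+1$, and a zero vote is realized by $(f_p^k,f_n^k)=(+1,-1)$. Each of the first $J$ stages is right exactly as often as it is wrong. So the law of each stage's outputs does not depend on $y$, and both labels give the same profile.

The system stops by stage $J$ and errs only when $\xi<1$. Its risk is therefore at most $2^{-J}+\Delta_J$, and (7) gives $\alpha^*\ge1/(2\zeta)$. For $J=2$ the risk is $\frac14+\frac{\delta_1}2$, which gives (iii). ∎

### 6.2 Detection Cascades and Routers

A *detection cascade* has one binary component per stage, with $s_k\in\{-1,0\}$ for $k<K$. A *two-stage routed system* has three binary components: a first-stage classifier, a second-stage classifier, and a first-stage router that chooses between them.

**Theorem 5.** *A detection cascade has $K/(1+2K\Delta_K)\le\alpha^*\le K$. A two-stage routed system has $\alpha^*\ge1/\delta_1$.*

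*Proof.* For the cascade, let $p_k=P(s_k=-1)$ and draw $\theta$ uniformly from $(0,1)$. Output $-1$ at the first stage with $p_1+\dots+p_k>\theta$. If there is none, output $+1$ at stage $K$. By the union bound, this rule reaches each stage, and outputs $+1$, no more often than any coupling. It outputs $-1$ with probability at most $K\max_kp_k$, while every coupling does so with probability at least $\max_kp_k$. Hence $\alpha^*\le K$.

For the lower bound, take $p_k=1/K$. Make the events $\{s_k=-1\}$ disjoint when $y=-1$ and identical when $y=+1$. The errors are $0$ and $1/K$. Apply (7) with $r=1/(2K)+\Delta_K$.

For the routed system, let the router be a fair coin. Let the chosen classifier output $y$ and the other output $-y$. All three marginals are uniform under both labels, and the risk is $\delta_1/2$. Apply (7). ∎

The parameterization of a stage thus has a large effect. With two stages, the disagreement rule of Trapeznikov et al. has price at most $2$ for all costs. With a separate router, the price grows without bound as the sensor becomes cheap.

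## 7 Optimizing Several Stages Jointly

Return to the multi-stage reject classifier. A *rule* for a stage is its pair of classifiers, or its single classifier at stage $K$. An *oracle of width $w$* receives a set of at most $w$ stages, a list of points, and for each point an arbitrary cost table on the joint outputs of those stages. It returns rules for those stages that minimize the total cost.

**Theorem 6.** *Suppose each stage has at most $N\ge2$ rules and $\Delta_K\le1$.*

*(i) For $0<\epsilon<\frac12$ there is a width $w=O(\sqrt K\log(1/\epsilon))$ with the following property. Using $K^{O(w)}\epsilon^{-2}$ oracle calls and $K^{O(w)}\epsilon^{-2}\log N$ examples, one can obtain $\mathbf E\,R\le\mathrm{OPT}_R+\epsilon$.*

*(ii) Let $1\le w\le\sqrt{K/2}$. Suppose a learner, with any sample size, accesses the classes only through $Q\ge1$ calls of width $w$ and the rules they return. For some instance and tie-breaking rule,*

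$$\mathbf E\,R\ge\mathrm{OPT}_R+\frac12-\frac{2w^2}K-\Delta_K-\frac{2wQ^2}N.$$

*Proof.* See the Appendix. ∎

For example, if $\Delta_K\le\frac18$ and $w\le\sqrt K/4$, an excess risk below $\frac18$ requires $\Omega(\sqrt{N/w})$ calls. With a large enough constant multiple of $\sqrt K$ as the width, the number of calls does not depend on $N$.

## 8 Conclusion

The power of training a composite classifier one class at a time is described by the single quantity (1), and weighted classification attains it. For multi-stage reject classifiers, global optimality is out of reach whenever the second sensor could be worth buying. The best worst-case factor is $2^{K-1}$, against $K$ for detection cascades, and removing it takes joint optimization of order $\sqrt K$ stages.

Two questions remain open. One is the exact price for each cost vector, which we have determined within a factor of four. The other is whether the factor $2^{K-1}$ can be attained with a number of examples and calls polynomial in $K$.

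## 9 Appendix

### 9.1 Proof of Theorem 6(i)

**Polynomials.** Regard each vote as the average of two $\pm1$ bits, which are equal at stage $K$. Let $g_k^y=\mathbb 1[\tau\le k,\ s_\tau=y]$, a function of the first $2k$ bits. We use two published facts, only to establish that certain polynomials exist.

- The position of the minimum of $k$ distinct keys can be found with probability at least $\frac12$ using $O(\sqrt k)$ quantum queries (Dürr and Høyer, 1996).
- The acceptance probability of a quantum algorithm making $q$ bit queries is a multilinear polynomial of degree at most $2q$ in the input bits (Beals et al., 2001).

Give position $i\le k$ the key $i$ if $s_i\ne0$, and the key $k+i$ otherwise. Run the minimum finder $\lceil\log_2(6/\epsilon)\rceil$ times, keep the position with the least key, and accept if its vote is $y$. This yields a polynomial $p_k^y$ in the first $2k$ bits, with values in $[0,1]$, such that

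$$|p_k^y-g_k^y|\le\epsilon/6,\qquad\deg p_k^y\le w=O(\sqrt K\log(1/\epsilon)).$$

Since $s_K\ne0$, we may take $p_K^-=1-p_K^+$. All coefficients have absolute value at most $1$, since they are Fourier coefficients of $[0,1]$-valued functions.

**A new architecture.** Introduce a component for every nonempty set $I$ of at most $w$ stages. It belongs to stage $\max I$. Its class is the product of the rule classes of those stages, and its output $z_I$ lists their bits. Step 1 of Algorithm 1 for this component is one oracle call of width $w$.

Group the monomials to write $p_k^y=\sum_{I\subseteq\{1,\dots,k\}}p_{k,I}^y$, assigning the constant term to $I=\{1\}$. For any $z=(z_I)_I$, whether or not its parts agree on shared stages, let $G_k^y(z)=\sum_Ip_{k,I}^y(z_I)$. Define $B(z,y)=\phi(G(z),y)$, where

$$\phi(G,y)=\max\{0,G_1^{-y},\dots,G_K^{-y}\}+\sum_{k<K}\delta_k\,(1-G_k^+-G_k^-)_+ .$$

An actual system satisfies $g_k^{-y}\le\mathrm{err}$ and $1-g_k^+-g_k^-=\mathbb 1[\tau>k]$. Therefore

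$$\mathrm{OPT}_B\le\mathrm{OPT}_R+(1+2\Delta_K)\epsilon/6\le\mathrm{OPT}_R+\epsilon/2.$$

**Rounding.** The mean $\bar G_k^y=\mathbf E\,G_k^y(z)$ is the same for all couplings of a profile, and it is known at stage $k$. Draw $\theta$ uniformly from $(0,1)$. At stage $k$, output $+1$ if $\theta<\bar G_k^+$. Otherwise output $-1$ if $1-\theta\le\bar G_k^-$, and reject if neither holds. Stage $K$ never rejects, because $\bar G_K^++\bar G_K^-=1$.

The probability of outputting $-y$ is at most $\max\{0,\max_k\bar G_k^{-y}\}$. The probability of passing stage $k$ is at most $(1-\bar G_k^+-\bar G_k^-)_+$. So the expected risk is at most $\phi(\bar G,y)$. Since $\phi$ is convex, Jensen's inequality gives $\phi(\bar G,y)\le\check B(\mu,y)$.

Theorem 2 now applies with $\gamma=0$. Here $m$, $D$ and $\bar B$ are $K^{O(w)}$, and $d\le w\log_2N$. The stated numbers of calls and examples make the remaining terms at most $\epsilon/2$. ∎

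### 9.2 Proof of Theorem 6(ii)

**Two distributions.** This step combines the degree argument of Nisan and Szegedy (1994) with the duality used by Bogdanov et al. (2016).

Let $A\in(0,\frac12]$ be the least uniform error in approximating OR on $\{0,1\}^K$ by a polynomial of degree at most $w$. Symmetrization gives a univariate polynomial $q$ of degree at most $w$, with $|q(0)|\le A$ and $|q(i)-1|\le A$ for $i=1,\dots,K$. Put $c=\max_{[0,K]}|q'|$. Then $c\ge1-2A$, and $|q-\frac12|\le1+c/2$ on $[0,K]$. Markov's inequality for polynomials gives

$$c\le\frac{2w^2}K\Big(1+\frac c2\Big)\le\frac{2w^2}K+\frac c2.$$

Hence $\frac12-A\le2w^2/K$.

By linear programming duality, there is a function $\psi$ on $\{0,1\}^K$, orthogonal to all polynomials of degree at most $w$, with $\|\psi\|_1=1$ and $\langle\psi,\mathrm{OR}\rangle=A$. Put $\nu_-=2\max(\psi,0)$ and $\nu_+=2\max(-\psi,0)$. These are probability distributions with the same marginals on every set of at most $w$ coordinates, and

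$$\nu_-(\mathrm{OR}=1)-\nu_+(\mathrm{OR}=1)=2A.$$

Read bit $1$ as the vote $-1$. Read bit $0$ as a rejection, or as $+1$ at stage $K$. If $y$ is uniform and the bits have law $\nu_y$, the system errs with probability $\frac12-A\le2w^2/K$.

**Random instances.** Let $x_1=\omega$ be uniform on $\{1,\dots,M\}$, and let the other measurements be constant. Give the identifiers independent uniform labels $y^\omega$. Arrange the rules in $N$ rows, with one rule per stage in each row, and choose a row $l$ uniformly.

Under the *null* law, the bits of each row at each $\omega$ are drawn independently from $\nu_+$. Under the *planted* law, row $l$ uses $\nu_{y^\omega}$ instead. Under the planted law, $\mathbf E\,\mathrm{OPT}_R\le2w^2/K+\Delta_K$. The oracle breaks ties lexicographically by row numbers.

**A reference run.** Run the learner with the same examples and coins, but with row $l$ deleted. This run sees nothing that depends on the label of a new identifier. Its test error is therefore at least $\frac12-n/M$.

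Let $F_i$ be the event that restoring row $l$ would change the row numbers selected in the $i$th call of the reference run. If no $F_i$ occurs, the real run and the reference run coincide.

Condition on $l$, the labels, the examples, the coins and all other rows. The event $F_i$ then depends on at most $w$ fixed rules of row $l$. These rules have the same joint law in the null and planted cases. So $F_i$ has the same probability under both laws.

If some $F_i$ occurs, then at the first such call the real run returns a rule from row $l$. Under the null law, the real run is independent of $l$ and returns rules from at most $wQ$ rows. Hence $P(F_i)\le wQ/N$ for every $i$.

By a union bound, the two runs differ with probability at most $wQ^2/N$ under the planted law. The learner's expected risk is thus at least $\frac12-n/M-wQ^2/N$. Choose $M$ so that $n/M\le wQ^2/N$, subtract the bound on $\mathbf E\,\mathrm{OPT}_R$, and fix an instance whose excess is at least the average. ∎
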